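# From Proxy Regret to True Regret in Adaptive Stratified Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stratified sampling is usually analysed through a proxy for the mean squared error (MSE): either the pseudo-loss or the weighted sum of the per-stratum MSEs. For the algorithm MC-UCB with budget $n$, Carpentier, Munos and Antos (2015) proved regret $\widetilde O(n^{-4/3})$ for both proxies and $\widetilde O(n^{-7/6})$ for the true MSE. We determine what worst-case proxy bounds imply for an *arbitrary* strategy. We treat the stratified sample mean, with a fixed number $K$ of strata and observations in $[0,1]$.

Worst-case pseudo-regret $O(n^{-4/3})$ always implies true regret $\widetilde O(n^{-7/6})$. The exponent $7/6$ cannot be improved, even if both proxy regrets are $O(n^{-4/3})$. For the weighted MSE alone, the answer depends on $K$. Fix a problem with positive variances, whose optimal proportions are unequal if $K=2$. Among strategies with worst-case weighted regret $O(n^{-4/3})$, the largest true regret on this problem has order $n^{-7/6}$ up to logarithms for $K=2$. Its exact order is $n^{-25/24}$ for $K=3$, $1/(n\sqrt{\log n})$ for $K=4$, and $1/n$ for $K\ge5$.

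**Keywords:** adaptive sampling, stratified Monte Carlo, pseudo-regret, lower bounds, Neyman allocation

## 1. Introduction

Suppose that a city wants to know the mean water use of its households and can afford $n$ meter readings. It samples district by district, moves its effort towards the districts that look more variable, and reports a weighted average of the district means. A contractor certifies that, whatever the population, its sampling rule makes the weighted sum of the districts' mean squared errors nearly optimal. What does this say about the citywide figure? With sample sizes fixed beforehand, the two errors are equal. With adaptive sample sizes, the district errors can be biased and correlated, and the value of the certificate is unclear.

Much of the finite-time theory provides certificates of this kind. Grover (2009) and Carpentier and Munos (2011) measured performance by the *weighted MSE loss* just described. Carpentier and Munos (2012) used the *pseudo-loss*, which inserts the random sample sizes into the variance formula for fixed ones. For equal weights, they showed that its minimax regret is $K^{1/3}n^{-4/3}$ up to logarithms.

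Carpentier, Munos and Antos (2015) emphasized the problem of linking these proxies to the true, or *total*, MSE. They solved it for one algorithm, MC-UCB, whose proxy regrets are $\widetilde O(n^{-4/3})$. Using its high-probability allocation bounds, they obtained a distribution-free total regret of $\widetilde O(n^{-7/6})$, and they asked whether this exponent is tight.

Later work analyses other specific designs (Zhao, 2023; Morikawa et al., 2026), or replaces the sample means by reweighted estimators with a tractable MSE (Lin et al., 2026). For arbitrary sampling rules, Shin et al. (2021) bound the risk of a single sample mean up to constant or logarithmic factors, and Armstrong (2022) gives first-order efficiency lower bounds. Neither gives an upper bound on a regret below the scale $1/n$. We know of no earlier link between the three regrets that holds for all strategies at that precision.

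**Contributions.** We prove such links for observations in $[0,1]$ and construct strategies that match them.

- A worst-case pseudo-regret of $\varepsilon/n$, with $n^{-1/3}\le\varepsilon\le1/2$, implies a total regret of $\mathrm{poly}(K)\widetilde O(\sqrt\varepsilon/n)$, uniformly over problems and weights. The square root is necessary, even when the weighted regret is also at most $\varepsilon/n$.
- For the weighted regret alone, we find the corresponding rate for every $K$, on each problem with positive variances. For $K=2$ the lower bound needs unequal optimal proportions, and a logarithmic gap remains.
- For large $K$ and equal optimal proportions, a strategy with worst-case weighted regret $O(n^{-4/3})$ can have a total MSE of order $K$ times the oracle's.

For a proxy regret of $O(n^{-4/3})$, and under the restrictions just stated, the largest possible total regret has the following order. Starred entries are determined up to logarithmic factors, and the others up to constants.

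| Proxy that is controlled | $K=2$ | $K=3$ | $K=4$ | $K\ge5$ |
|---|---|---|---|---|
| pseudo-loss, or both | $n^{-7/6}$ (∗) | $n^{-7/6}$ (∗) | $n^{-7/6}$ (∗) | $n^{-7/6}$ (∗) |
| weighted MSE loss | $n^{-7/6}$ (∗) | $n^{-25/24}$ | $\dfrac1{n\sqrt{\log n}}$ | $\dfrac1n$ |

Section 2 fixes the setting. Section 3 states the bounds and describes the strategy behind the lower bounds. Section 4 discusses the results, and Section 5 concludes. All proofs are in the appendices.

## 2. Preliminaries

There are $K\ge2$ arms (strata), with known positive weights $w_k$ summing to one. A *problem* is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of distributions on $[0,1]$, with means $\mu_k$ and standard deviations $\sigma_k$. Let $\mathcal P$ be the set of all problems.

A *strategy* $\mathcal A$ makes $n$ pulls, chosen adaptively and possibly at random, and pulls each arm at least once. Each pull returns a fresh sample from the chosen arm. Let $T_k$ be the final number of pulls of arm $k$, and $\hat\mu_k$ the mean of its samples. The estimate of $\mu=\sum_kw_k\mu_k$ is $\hat\mu=\sum_kw_k\hat\mu_k$.

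We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\delta_{kl}=\mathbb I\{k=l\}$. The notation $\widetilde O$ hides powers of $\log n$. The positive constants $c,C$ may change from line to line.

### 2.1 Three Regrets

The total MSE loss, the weighted MSE loss and the pseudo-loss are
$$\bar L_n=\mathbb E(\hat\mu-\mu)^2,\qquad L_n=\sum_kw_k^2\,\mathbb E(\hat\mu_k-\mu_k)^2,\qquad \widetilde L_n=\sum_kw_k^2\sigma_k^2\,\mathbb E\frac1{T_k}.$$
Put $\Sigma_w=\sum_kw_k\sigma_k\le1/2$. When $\Sigma_w>0$, put $\lambda_k=w_k\sigma_k/\Sigma_w$ and $\lambda_{\min}=\min_k\lambda_k$. Under the oracle allocation $T_k=\lambda_kn$, all three losses equal $\Sigma_w^2/n$. Subtracting this value gives the *total regret* $\bar R_n$, the *weighted regret* $R_n$ and the *pseudo-regret* $\widetilde R_n$. By Cauchy–Schwarz,
$$\bar L_n\le KL_n.\tag{1}$$

### 2.2 Proxy Guarantees

We study the two classes of strategies
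$$\mathsf W_n(\varepsilon)=\Big\{\mathcal A:\sup_{\nu\in\mathcal P}R_n(\mathcal A,\nu)\le\frac\varepsilon n\Big\},\qquad \widetilde{\mathsf W}_n(\varepsilon)=\Big\{\mathcal A:\sup_{\nu\in\mathcal P}\widetilde R_n(\mathcal A,\nu)\le\frac\varepsilon n\Big\}.$$
For fixed $K$, MC-UCB lies in both with $\varepsilon=\widetilde O(n^{-1/3})$ (Carpentier et al., 2015, Propositions 4 and 9).

## 3. Bounds on the Total Regret of an Arbitrary Strategy

We give the upper bounds first, and then the constructions.

### 3.1 Upper Bound from the Pseudo-Regret

**Theorem 1** *There is an absolute constant $C$ such that, for all $K$, all weights, $\varepsilon\ge n^{-1/3}$, $\mathcal A\in\widetilde{\mathsf W}_n(\varepsilon)$ and $\nu\in\mathcal P$,*
$$\sqrt{n\bar L_n(\mathcal A,\nu)}\le\Sigma_w+CK\sqrt{\varepsilon\log^3n}.$$

The proof is in Appendix A. For bounded arms, this extends the $\widetilde O(n^{-7/6})$ bound of Carpentier et al. (2015, Theorem 7) to every strategy with the pseudo-regret guarantee of MC-UCB. It also removes the dependence of that bound on the smallest weight.

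### 3.2 Upper Bound from the Weighted Regret

Define
$$\psi_2(\varepsilon)=\varepsilon^{1/2},\qquad\psi_3(\varepsilon)=\varepsilon^{1/8},\qquad\psi_4(\varepsilon)=\frac1{\sqrt{\log(1/\varepsilon)}},\qquad\psi_K(\varepsilon)=1\quad(K\ge5).$$

**Theorem 2** *Let $\nu\in\mathcal P$ have positive variances. There is a constant $C$, depending only on $K$, $w$ and $\min_k\sigma_k$, such that for $n^{-1/3}\le\varepsilon\le1/2$ and $\mathcal A\in\mathsf W_n(\varepsilon)$,*
$$n|\bar R_n(\mathcal A,\nu)|\le\begin{cases}C\psi_2(\varepsilon)\log^9(1/\varepsilon),&K=2,\\ C\psi_K(\varepsilon),&K\ge3.\end{cases}$$

The proof is in Appendix B.

### 3.3 The Strategy

Fix a reference problem $\nu^0$ with means $\mu_k^0$, standard deviations $\sigma_k^0>0$ and optimal proportions $\lambda_k^0$. A *field* is a smooth map $g:\mathbb R^K\to\mathbb R^K$ with $\sum_kg_k=0$ that is bounded together with its derivatives up to order three. It is *feasible* if $|g_k|\le\lambda_k^0/8$ for all $k$. For large $n$, a feasible field defines the strategy in Figure 1.

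> **Input:** $n$, $\mu^0$, $\sigma^0$ and $g$.
>
> **Stage 1.** Pull each arm $m=\lceil n^{2/3}\rceil$ times. Let $s_k$ be $n^{-1/3}$ plus the square root of the unbiased sample variance. Set $\hat\Sigma=\sum_kw_ks_k$, $\hat\lambda_k=w_ks_k/\hat\Sigma$ and $N_k=\hat\lambda_k(n-Km)$.
>
> **Stage 2.** If $|s_k/\sigma_k^0-1|>1/3$ for some $k$, set all $t_k=1$ and go to Stage 3. Otherwise draw $J_k=\lfloor N_k/2\rfloor$ new samples from each arm $k$, with mean $\bar X_k$. Set $x_k=\sqrt{N_k}(\bar X_k-\mu_k^0)/s_k$ and $t_k=1+g_k(x)/\hat\lambda_k$.
>
> **Stage 3.** Round the numbers $m+N_kt_k$ up or down to integers $T_k$ with sum $n$. Pull each arm until it has $T_k$ samples.
>
> **Output:** $\hat\mu_k$ and $\hat\mu$, computed from all the samples.

Figure 1: The strategy $\mathcal A_g$.

If Stage 2 draws samples, then $\hat\lambda_k/\lambda_k^0\in[1/2,2]$. Hence $|t_k-1|\le1/4$, and Stage 3 can be carried out.

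### 3.4 Lower Bounds

**Fixed number of strata.** Strategies of the form $\mathcal A_g$ match Theorems 1 and 2 in $\varepsilon$, apart from the logarithmic factors in Theorem 1 and in the case $K=2$.

**Theorem 3** *Let $\nu^0\in\mathcal P$ have positive variances. If $K=2$, assume also that $\lambda_1^0\ne\lambda_2^0$. There are $c,C_0>0$, depending only on $K$, $w$ and $\sigma^0$, such that whenever $C_0n^{-1/3}\le\varepsilon\le1/2$:*

*(a) some $\mathcal A\in\mathsf W_n(\varepsilon)\cap\widetilde{\mathsf W}_n(\varepsilon)$ satisfies $n\bar R_n(\mathcal A,\nu^0)\ge c\sqrt\varepsilon$;*

*(b) some $\mathcal A\in\mathsf W_n(\varepsilon)$ satisfies $n\bar R_n(\mathcal A,\nu^0)\ge c\,\psi_K(\varepsilon)$.*

Taking $\varepsilon=C_0n^{-1/3}$ in Theorems 1–3 gives the table in Section 1.

**Many strata.** For large $K$, a weighted regret guarantee improves on (1) by at most a constant factor.

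**Proposition 4** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$, and let $\nu^0\in\mathcal P$ have positive variances and $\lambda_k^0=1/K$ for all $k$. For some $C=C(K,w,\sigma^0)$ and all large $n$, there is $\mathcal A\in\mathsf W_n(Cn^{-1/3})$ with*
$$\bar L_n(\mathcal A,\nu^0)\ge cK\,\Sigma_w(\nu^0)^2/n.$$

For identical, equally weighted strata, this loss is $cK$ times that of crude Monte Carlo. Both lower bounds are proved in Appendices C and D.

## 4. Discussion on the Results

### 4.1 Where the Exponents Come From

This subsection is informal. Perturb the optimal proportions by a small field $g$ of the standardized sample means. To leading order, and after Gaussian smoothing, the weighted loss changes by $-2\mathcal Dg$ and the total loss by $-2\mathcal Mg$, where
$$\mathcal Dg=\sum_k\partial_k^2g_k,\qquad\mathcal Mg=\sum_{k,l}\sqrt{\lambda_l^0/\lambda_k^0}\;\partial_k\partial_lg_k.\tag{2}$$
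The pseudo-loss changes only by order $|g|^2$. A field with $\mathcal Dg=0$ and $\mathcal Mg\ne0$ therefore affects the total loss linearly and both proxies quadratically. This is the source of the square root: $n^{-7/6}$ is the geometric mean of $n^{-4/3}$ and $n^{-1}$.

If only the weighted loss is constrained, a second field with $\mathcal Dg>0$ can offset the quadratic cost. For $K\ge3$, a local gain $b$ produces a tail of size $b|x|^{2-K}$. The square of this tail must itself be offset, out to a radius $r$ beyond which it is below $\varepsilon$. This requires
$$b^2\int_{1\le|x|\le r}|x|^{4-2K}\,dx\lesssim b.$$
With $r=\varepsilon^{-1/4}$, the largest possible $b$ has order $\psi_K(\varepsilon)^2$. It pays for a first field of size $\psi_K(\varepsilon)$.

### 4.2 Relation to Classical Decision Theory

Several ideas in the proofs are classical. Differentiating the likelihood to compute moments under a sequential design appears in Coad and Woodroofe (1998). Averaging a risk inequality against flat priors is the method of Blyth (1951), and our treatment of small sample sizes uses the argument behind the van Trees inequality (Gill and Levit, 1995). The constructions use Gaussian integration by parts as in Stein (1981).

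The closest analogue is due to Johnstone (1988). He met the inequality $\gamma^2+2\Delta\gamma\le0$ when estimating a loss, and found a change of behaviour between dimensions four and five. Here the fixed budget forces $\sum_kg_k=0$, under which $\mathcal D$ is not elliptic. For $K=2$ it is the wave operator. Lemma 9 shows that in dimension three or more it nevertheless has a fundamental solution bounded by the Newtonian kernel.

### 4.3 Scope

Theorem 3(a) shows that no argument based only on the two distribution-free proxy bounds can improve the exponent $7/6$. It is not a lower bound for MC-UCB itself. Our strategies are built to have large total regret on a chosen problem, and their purpose is to measure what a proxy guarantee certifies.

Theorem 1 is uniform over $\mathcal P$. Theorem 2 is uniform only over problems whose variances are bounded away from zero.

## 5. Conclusions

For bounded arms, the two usual proxies differ in strength. The pseudo-regret controls the total regret for every fixed $K$, at the price of a square root. On problems with positive variances, the weighted regret does as well for two strata, up to logarithms. It does polynomially worse for three and gives only a logarithmic gain for four. From five strata on, it does not even ensure first-order efficiency.

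Three points remain open: the exact logarithmic factors in Theorem 1 and for $K=2$, the lower bound for two strata with equal optimal proportions, and a version of Theorem 2 that is uniform as variances vanish.

## Appendices

- Appendix A proves Theorem 1 by comparing the error with a martingale.
- Appendix B proves Theorem 2 by averaging over exponentially tilted problems.
- Appendix C reduces the regrets of $\mathcal A_g$ to Gaussian integrals.
- Appendix D constructs the fields and proves Theorem 3 and Proposition 4.

## Appendix A. Proof of Theorem 1

If $\Sigma_w=0$ then $\bar L_n=0$, so assume $\Sigma_w>0$. Expanding the squares shows that
$$\widetilde R_n=\sum_k\mathbb E\rho_k,\qquad\rho_k=T_k\Big(\frac{w_k\sigma_k}{T_k}-\frac{\Sigma_w}n\Big)^2.\tag{3}$$
Put $a_k=(nw_k)^{2/3}$. Then $w_k^2/a_k^2\le n^{-4/3}\le\varepsilon/n$.

*Step 1. Small sample sizes are rare.* Let $1\le s\le a_k/2$. Form $\nu'$ by replacing each sample of arm $k$, independently with probability $1/(2s)$, by a fair $\{0,1\}$ coin. Then $\sigma_k'^2\ge1/(8s)$.

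With probability at least $1/2$, independently of the original run, none of the first $\lfloor s\rfloor$ samples is replaced. Hence $\mathbb P_{\nu'}(T_k\le s)\ge\mathbb P_\nu(T_k\le s)/2$.

On $\{T_k\le s\}$ we have $w_k\sigma_k'/T_k\ge w_k(2s)^{-3/2}\ge1/n\ge2\Sigma_w'/n$. Thus $\rho_k'\ge w_k^2\sigma_k'^2/(4T_k)\ge w_k^2/(32s^2)$ on this event. Applying (3) to $\nu'$ gives $w_k^2\,\mathbb P_\nu(T_k\le s)\le64s^2\varepsilon/n$. Therefore
$$w_k^2\,\mathbb ET_k^{-2}=2w_k^2\int_1^\infty\frac{\mathbb P(T_k\le s)}{s^3}\,ds\le\frac{128\,\varepsilon\log n}n+\frac{4w_k^2}{a_k^2}\le\frac{C\varepsilon\log n}n.\tag{4}$$

*Step 2. A martingale approximation.* Let $S_k=T_k(\hat\mu_k-\mu_k)$, $M_k=\max(\lambda_kn,a_k)$ and $W=\sum_kw_kS_k/M_k$. The variable $W$ is a sum of $n$ martingale differences. Each has conditional variance at most $\max_k(w_k\sigma_k/M_k)^2\le\Sigma_w^2/n^2$, so $\mathbb EW^2\le\Sigma_w^2/n$.

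The remainder is $\Delta=\hat\mu-\mu-W=\sum_kw_kS_kd_k$, where $d_k=1/T_k-1/M_k$. We have
$$d_k^2\le T_k^{-2}+a_k^{-2},\qquad w_k^2\sigma_k^2T_kd_k^2\le\rho_k+w_k^2T_k^{-2}.\tag{5}$$
To check the second inequality, note that its left side is at most $\rho_k$ if $M_k=\lambda_kn$ or $T_k\ge M_k$. In the remaining case $T_k<a_k$ and $a_k>\lambda_kn\ge2nw_k\sigma_k$. Then $\sigma_k^2T_k\le1$ and $d_k^2\le T_k^{-2}$.

*Step 3. The remainder is small.* Let $u=5\log n$. Apply Bernstein's inequality with a union bound over arms and sample sizes. With probability at least $1-n^{-2}$, we get $S_k^2\le4u\sigma_k^2T_k+u^2$ for all $k$. Also, $|\Delta|\le2n^{1/3}$ always. By (3)–(5),
$$\mathbb E\Delta^2\le K\sum_k\mathbb E\big[w_k^2d_k^2(4u\sigma_k^2T_k+u^2)\big]+4n^{-4/3}\le\frac{CK^2\varepsilon\log^3n}n.$$
The triangle inequality in $L^2$ completes the proof. ■

## Appendix B. Proof of Theorem 2

Constants here depend only on $K$, $w$ and $\min_k\sigma_k$. By (1), $n|\bar R_n|\le C$. This settles the case $K\ge5$ and lets us assume that $\varepsilon$ is small, and hence that $n$ is large.

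### B.1 Tilted Problems

The symbols $\sigma_k,\lambda_k,\Sigma_w$ refer to the fixed problem $\nu$. For $\theta\in\mathbb R^K$, let $\nu_k^\theta$ have density proportional to $\exp(\theta_kx/(\sigma_k\sqrt{\lambda_kn}))$ with respect to $\nu_k$. Then $\nu^\theta\in\mathcal P$. Write $\mu_k(\theta)$ and $\sigma_k^2v_k(\theta)$ for its means and variances. The derivative of a variance in the natural parameter is a third central moment, so for all $\theta$,
$$v_k\le C,\qquad|v_k-1|\le C|\theta|/\sqrt n.$$
Define
$$t_k=\frac{T_k}{\lambda_kn},\qquad U_k=\frac{\sqrt{\lambda_kn}}{\sigma_k}\big(\hat\mu_k-\mu_k(\theta)\big),\qquad Y_k=t_kU_k.$$
Then $\sum_k\lambda_kt_k=1$, $t_k\le1/\lambda_{\min}$ and $\partial_lU_k=-\delta_{kl}v_k$.

Let $p_\theta$ be the likelihood ratio of the run under $\nu^\theta$ relative to $\nu$. The choices of the strategy cancel in this ratio, so $\partial_k\log p_\theta=Y_k$. Thus every bounded statistic $\phi$ satisfies
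$$\partial_k\partial_l\mathbb E_\theta\phi=\mathbb E_\theta\big[(Y_kY_l-\delta_{kl}t_kv_k)\phi\big].\tag{6}$$

Put $\varepsilon_\theta=\varepsilon+|\theta|/\sqrt n$. Since $\Sigma_w(\nu^\theta)^2\le\Sigma_w^2\sum_k\lambda_kv_k$, the hypothesis gives
$$V(\theta):=\frac{nL_n(\mathcal A,\nu^\theta)}{\Sigma_w^2}=\sum_k\lambda_k\mathbb E_\theta U_k^2\le1+C\varepsilon_\theta.\tag{7}$$
Our goal is to bound $|\bar V-1|$, where $\bar V=n\bar L_n(\mathcal A,\nu)/\Sigma_w^2=\mathbb E_0\big(\sum_k\sqrt{\lambda_k}U_k\big)^2$.

Let $I_k=\mathbb I\{t_k<1/16\}$ and
$$F=\sum_k\big[(t_k-1)^2+U_k^2I_k\big],\qquad\Gamma(\theta)=\mathbb E_\theta F,\qquad\Gamma^+(\theta)=\mathbb E_\theta\big[(1+|Y|^2)F\big].$$

**Lemma 5** *There is $c_0>0$ such that the following holds. If $\pi>0$ is smooth, $\int\langle\theta\rangle\pi<\infty$ and $|\nabla\pi|+|D^2\pi|\le c_0\pi$, then*
$$\int\pi\Gamma\le C\int\pi\varepsilon_\theta+C\sum_k\int\frac{(\partial_k^2\pi-\partial_1^2\pi)^2}\pi.$$

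**Proof** For fixed $n$, the expectations below and their derivatives are bounded in $\theta$. This justifies the integrations by parts.

*Step 1. An exact formula.* Let $\phi_k=(1-I_k)t_k^{-2}-1$. By (6),
$$V=\sum_k\lambda_k\Big\{\mathbb E_\theta[U_k^2I_k]+v_k\mathbb E_\theta\frac{1-I_k}{t_k}+\partial_k^2\mathbb E_\theta\phi_k\Big\}.\tag{8}$$
The identity $1/t=2-t+(t-1)^2/t$ gives $(1-I_k)/t_k+3I_k\ge2-t_k+\lambda_{\min}(t_k-1)^2$. Since $\sum_k\lambda_k(2-t_k)=1$, equations (7) and (8) yield
$$\sum_k\lambda_k\Big\{\mathbb E_\theta[(U_k^2-3)I_k]+\lambda_{\min}\mathbb E_\theta(t_k-1)^2+\partial_k^2\mathbb E_\theta\phi_k\Big\}\le C\varepsilon_\theta.\tag{9}$$

*Step 2. Small sample sizes.* We have $\partial_k\mathbb E_\theta[U_kI_k]=\mathbb E_\theta[(t_kU_k^2-v_k)I_k]$. Integrate this against $\pi$. If $c_0\le1/16$, then
$$\int\pi v_k\mathbb E_\theta I_k\le\frac1{16}\int\pi\,\mathbb E_\theta[(U_k^2+|U_k|)I_k]\le\frac1{16}\int\pi\,\mathbb E_\theta[(2U_k^2+1)I_k].$$
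Hence $6\int\pi\mathbb E_\theta I_k\le\int\pi\mathbb E_\theta[U_k^2I_k]+C\int\pi\varepsilon_\theta$. Integrating (9) against $\pi$ now gives
$$\lambda_{\min}^2\int\pi\Gamma\le C\int\pi\varepsilon_\theta-\int\sum_k\lambda_k\,\partial_k^2\pi\;\mathbb E_\theta\phi_k.\tag{10}$$

*Step 3. The budget constraint.* We have $\phi_k=-2(t_k-1)+O((t_k-1)^2)$ and $\sum_k\lambda_k(t_k-1)=0$. So $|\mathbb E_\theta\phi_k|\le C\sqrt\Gamma$ and $|\sum_k\lambda_k\mathbb E_\theta\phi_k|\le C\Gamma$. The last integrand in (10) is therefore at most
$$C\sqrt\Gamma\sum_k|\partial_k^2\pi-\partial_1^2\pi|+Cc_0\pi\Gamma$$
in absolute value. Apply Young's inequality to the first term and take $c_0$ small. The multiples of $\int\pi\Gamma$ are then absorbed by the left side of (10). ■

**Lemma 6** *With $B=[-1,1]^K$, we have $\Gamma^+(\theta)\le C\int_B\Gamma(\theta+\eta)\,d\eta$ for every $\theta$.*

**Proof** The Hessian of $\log p_\theta$ is $-\mathrm{diag}(t_kv_k)$, which is bounded. Thus $p_{\theta+\eta}\ge c\,e^{\eta\cdot Y(\theta)}p_\theta$ for $\eta\in B$. Also $|U_k(\theta+\eta)-U_k(\theta)|\le C$ and $I_k\le2(t_k-1)^2$, so $F(\theta+\eta)\ge cF(\theta)$. Finally,
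$$\int_Be^{\eta\cdot Y}d\eta=\int_B\cosh(\eta\cdot Y)\,d\eta\ge c(1+|Y|^2).$$
Combining the three bounds proves the lemma. ■

### B.2 Three and Four Strata

Taking $\phi=1$ in (6) gives $\mathbb E_0(\sum_k\sqrt{\lambda_k}Y_k)^2=1$. Moreover,
$$(U_k-Y_k)^2\le U_k^2I_k+256\,Y_k^2(t_k-1)^2.$$
By the triangle inequality, the bound $\bar V\le C$ and Lemma 6,
$$|\bar V-1|\le C\sqrt{\Gamma^+(0)}\le C\Big(\int_B\Gamma\Big)^{1/2}.\tag{11}$$
Put $r=\varepsilon^{-1/4}$, and note that $r/\sqrt n\le\varepsilon$.

For $K=3$, take $\pi=e^{-\langle\theta/r\rangle}$. Lemma 5 gives $\int_B\Gamma\le C(\varepsilon r^3+r^{-1})\le C\varepsilon^{1/4}$.

For $K=4$, take
$$\pi=\ell^2e^{-\langle\theta/r\rangle},\qquad\ell=1+\log\frac{r\langle\theta/r\rangle}{\langle\theta\rangle}\ge1.$$
Differentiation gives
$$\frac{|\nabla\pi|}\pi\le\frac C{\ell\langle\theta\rangle}+\frac1r,\qquad\frac{|D^2\pi|}\pi\le\frac C{\ell\langle\theta\rangle^2}+\frac C{r^2}.$$
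Since $\ell\langle\theta\rangle\ge1+\log r$, Lemma 5 applies for small $\varepsilon$. With $y=\theta/r$ we have $\ell\le1+\log(\langle y\rangle/|y|)$. Hence $\int\pi\varepsilon_\theta\le C\varepsilon r^4=C$, and
$$\int\frac{|D^2\pi|^2}\pi\le C\int\big(\langle\theta\rangle^{-4}+\ell^2r^{-4}\big)e^{-\langle\theta/r\rangle}\,d\theta\le C\log r.$$
As $\pi\ge c\log^2r$ on $B$, we get $\int_B\Gamma\le C/\log r$. In both cases (11) proves the claim.

### B.3 Two Strata

Inequality (11) is too weak here, so we use the structure of the wave operator. Set $y=\theta_1+\theta_2$, $z=\theta_1-\theta_2$ and $\Box=\partial_1^2-\partial_2^2=4\partial_y\partial_z$. Let
$$G(\theta)=\lambda_1\mathbb E_\theta(t_1-1)=-\lambda_2\mathbb E_\theta(t_2-1),$$
so that $G^2\le\Gamma$.

*Step 1. Linearization.* We have
$$U_kU_l=Y_kY_l\big(1-(t_k-1)-(t_l-1)\big)+O\big((1+|Y|^2)F\big).$$
If $I_1=I_2=0$, this is Taylor's formula. Otherwise it follows from $F\ge1/2$ and $|U|^2\le F+256|Y|^2$. Using (6) and $\sum_k\lambda_kt_k(t_k-1)=\sum_k\lambda_k(t_k-1)^2$, we obtain
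$$|\bar V-1|\le C|D^2G(0)|+C\Gamma^+(0).\tag{12}$$
Next insert $\phi_k=-2(t_k-1)+O((t_k-1)^2)$ into (8), and bound the contribution of the remainder by (6). This gives $V=1-2\Box G+O(\Gamma^++\varepsilon_\theta)$. By (7),
$$\Box G\ge-C(\Gamma^++\varepsilon_\theta).\tag{13}$$

*Step 2. Bounds on rectangles.* Let $J=\lfloor\log_2\varepsilon^{-1/2}\rfloor$ and $r=2^J$, so again $r/\sqrt n\le\varepsilon$. Let $1\le a,b\le r$ with $r\le ab\le2r$. Take
$$\pi=\exp\big(-\langle y/(Ha)\rangle-\langle z/(Hb)\rangle\big),$$
where the constant $H$ is large enough for Lemma 5 to apply. Then $\int\pi\le Cr$, $\int\pi\varepsilon_\theta\le Cr\varepsilon$ and $|\Box\pi|\le C\pi/r$. Hence $\int\pi\Gamma\le C\sqrt\varepsilon$.

Since $\log\pi$ is Lipschitz, Lemma 6 also gives $\int\pi\Gamma^+\le C\sqrt\varepsilon$ and $\Gamma^+(0)\le C\sqrt\varepsilon$. By Cauchy–Schwarz, $|\int\pi\Box G|=|\int G\Box\pi|\le C\sqrt\varepsilon$. Together with (13), this gives $\int\pi|\Box G|\le C\sqrt\varepsilon$. Consequently,
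$$\int_{|y|\le a,\ |z|\le b}\big(G^2+|\partial_y\partial_zG|\big)\,dy\,dz\le C\sqrt\varepsilon.\tag{14}$$
In particular, the average of $|G|$ over each such rectangle is at most $C(\sqrt\varepsilon/r)^{1/2}\le C\sqrt\varepsilon$.

*Step 3. Chaining the rectangles.* Regard $G$ as a function of $(y,z)$. For $0\le j\le J$, let $y_j,z_j$ be independent and uniform on $[-2^j,2^j]$. Write
$$G(y_0,z_0)=G(y_J,z_0)+\sum_{j<J}\big[G(y_j,z_0)-G(y_{j+1},z_0)\big].$$
The $j$th bracket differs from $G(y_j,z_{J-j})-G(y_{j+1},z_{J-j})$ by an integral of $\pm\partial_y\partial_zG$ over a subset of $\{|y|\le2^{j+1},|z|\le2^{J-j}\}$. By Step 2, each resulting term has mean absolute value at most $C\sqrt\varepsilon$. Thus
$$\int_{[-1,1]^2}|G|\,dy\,dz\le CJ\sqrt\varepsilon.$$

*Step 4. Passing to derivatives.* The characteristic function of a law on $[0,1]$ has modulus at least $\cos(s/2)$ at any $|s|\le\pi$. It follows that $|p_{\theta+i\eta}|\le Cp_\theta$ for bounded $\eta$ and large $n$. So $G$ is holomorphic and bounded by $C$ on the complex polydisc $|y|,|z|\le4$.

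Let $P$ be its Taylor polynomial of degree $J$ in each variable. Then $|G-P|\le C4^{-J}\le C\varepsilon$ on $[-1,1]^2$. A univariate polynomial $p$ of degree $J$ on $[-1,1]$ satisfies the Nikolskii and Markov inequalities
$$\|p\|_\infty\le CJ^2\|p\|_1,\qquad\|p'\|_\infty\le J^2\|p\|_\infty$$
(DeVore and Lorentz, 1993, Chapter 4). Using each twice,
$$|D^2G(0)|=|D^2P(0)|\le CJ^8\int_{[-1,1]^2}|P|\le CJ^9\sqrt\varepsilon.$$
Now (12) completes the proof of Theorem 2. ■

## Appendix C. The Regrets of $\mathcal A_g$

Let $Z$ be standard normal in $\mathbb R^K$, and write
$$\mathcal Sf(\theta)=\mathbb Ef(\theta+\sqrt2Z),\qquad\mathcal Eg(\theta)=\mathbb E\big[(1+|Z|^2)\,|g(\theta+\sqrt2Z)|^2\big].$$
In this appendix, $\lambda$ ranges over probability vectors with $\lambda_k/\lambda_k^0\in[1/2,2]$. For a feasible field $g$, put $t_k=1+g_k(\theta+\sqrt2Z)/\lambda_k$ and
$$Q_{kl}(\theta,\lambda)=\sqrt{\lambda_k\lambda_l}\;\mathbb E\Big[\frac{\delta_{kl}}{t_k}+\frac{Z_kZ_l-\delta_{kl}}{2t_kt_l}\Big].\tag{15}$$
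Gaussian integration by parts gives $\mathbb E[(Z_kZ_l-\delta_{kl})f(\theta+\sqrt2Z)]=2\,\mathcal S\partial_k\partial_lf(\theta)$. Expanding $1/t_k$ to first order and using $\sum_kg_k=0$, we get, in the notation of (2),
$$\operatorname{tr}Q(\theta,\lambda)=1-2\,\mathcal S\mathcal Dg(\theta)+O(\mathcal Eg(\theta)),\tag{16}$$
$$\sum_{k,l}Q_{kl}(0,\lambda^0)=1-2\,\mathcal S\mathcal Mg(0)+O(\|g\|_\infty^2).\tag{17}$$

**Lemma 7** *Let $g$ be feasible and $n$ large. The following hold with constants that depend only on $K$, $w$, $\sigma^0$, a bound on the first three derivatives of $g$ and, in (b), $\gamma$.*

*(a) For every $\nu\in\mathcal P$, $\ n\widetilde R_n(\mathcal A_g,\nu)\le C(\|g\|_\infty^2+n^{-1/3})$.*

*(b) Suppose that $\operatorname{tr}Q(\theta,\lambda)+\gamma\,\mathcal Eg(\theta)\le1+\eta$ for all $\theta$ and $\lambda$, where $\gamma>0$ and $\eta\ge0$. Then $nR_n(\mathcal A_g,\nu)\le\eta+Cn^{-1/3}$ for every $\nu\in\mathcal P$.*

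*(c) $\ n\bar L_n(\mathcal A_g,\nu^0)=\Sigma_w(\nu^0)^2\sum_{k,l}Q_{kl}(0,\lambda^0)+O(n^{-1/6}\|g\|_\infty+n^{-1/3})$.*

**Proof** Fix $\nu\in\mathcal P$.

*Step 1. The first stage.* Let $A_k$ be the centred sum of the Stage 1 samples of arm $k$. Define
$$\zeta=n^{-1/3}+\max_k|s_k-\sigma_k|,\qquad\Omega=n^{1/3}\zeta+\max_k\frac{|A_k|}{(\sigma_k+n^{-1/3})\sqrt m}\ge1.$$
By Maurer and Pontil (2009, Theorem 10), the sample standard deviation of $m$ observations in $[0,1]$ deviates from $\sigma_k$ by more than $u$ with probability at most $2e^{-(m-1)u^2/2}$. Also,
$$\mathbb EA_k^4\le3m^2\sigma_k^4+m\sigma_k^2\le4m^2(\sigma_k+n^{-1/3})^4.$$
Hence $\mathbb E\Omega^4\le C$, uniformly in $\nu$. From now on we condition on Stage 1.

*Step 2. Stage 2 draws no samples.* Then $T_k\ge N_k\ge cns_k$. Moreover, $\sigma_k^2/s_k\le\sigma_k+\zeta+n^{1/3}\zeta^2$. Therefore
$$n\sum_k\frac{w_k^2\sigma_k^2}{T_k}\le\frac{n\hat\Sigma}{n-Km}\sum_k\frac{w_k\sigma_k^2}{s_k}\le\Sigma_w^2+Cn^{-1/3}\Omega^2.$$
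The conditional weighted loss exceeds the conditional pseudo-loss by at most $\sum_kw_k^2A_k^2/T_k^2$. Since $(\sigma_k+n^{-1/3})/s_k\le3\Omega$, this excess is at most $Cn^{-4/3}\Omega^4$.

*Step 3. Stage 2 draws samples.* Now $s_k\ge c$ and $c\le\hat\Sigma\le1$. We have $w_ks_k=\hat\Sigma\hat\lambda_k$ and $\sigma_k/s_k=1+O(\zeta)$. Up to factors $1+O(n^{-1/3})$, we also have $T_k=n\hat\lambda_kt_k$ and $J_k=n\hat\lambda_k/2$. Consequently,
$$n\sum_k\frac{w_k^2\sigma_k^2}{T_k}=\hat\Sigma^2\sum_k\frac{\hat\lambda_k}{t_k}+O(\zeta)\le\Sigma_w^2+C(\|g\|_\infty^2+\zeta).$$
Together with Step 2, this proves (a).

Set
$$\theta_k=\frac{\sqrt{N_k}(\mu_k-\mu_k^0)}{s_k},\qquad Z_k'=\frac{\sqrt{J_k}(\bar X_k-\mu_k)}{s_k},\qquad\beta_k=\frac{A_k}{s_k\sqrt{J_k}}.$$
Then $x_k=\theta_k+(\sqrt2+O(1/n))Z_k'$ and $|\beta|\le Cn^{-1/6}\Omega$. Given the first two stages, the centred Stage 3 sums are independent, with variances $\sigma_k^2(T_k-m-J_k)$. So the conditional mean of $nw_kw_l(\hat\mu_k-\mu_k)(\hat\mu_l-\mu_l)$ is
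$$\hat\Sigma^2\sqrt{\hat\lambda_k\hat\lambda_l}\Big[\frac{\delta_{kl}}{t_k}+\frac{(Z_k'+\beta_k)(Z_l'+\beta_l)-\delta_{kl}}{2t_kt_l}\Big]+O\big(\zeta(1+|Z'|^2+|\beta|^2)\big).$$

We now average over Stage 2. The bracket is a polynomial in $\beta$. Its coefficients are functions of $Z'$ whose derivatives up to order three are $O(1+|Z'|^2)$, uniformly in $\theta$. The independent summands of $Z'$ are $O(n^{-1/2})$. Replace them one at a time by Gaussians with the same variances, as in Lindeberg's method. This changes the mean of each coefficient by $O(n^{-1/2})$. Rescaling to unit variances changes it by a further $O(\zeta)$.

After this replacement, the terms linear in $\beta$ are bounded by multiples of
$$\big|\beta_k\,\mathbb E[Z_l(t_k^{-1}t_l^{-1}-1)]\big|\le C|\beta|\sqrt{\mathcal Eg(\theta)}.$$
The conditional mean given Stage 1 is therefore
$$\hat\Sigma^2Q_{kl}(\theta,\hat\lambda)+O\big(n^{-1/6}\Omega\sqrt{\mathcal Eg(\theta)}+n^{-1/3}\Omega^4\big).\tag{18}$$

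*Step 4. Conclusion.* For (b), sum (18) over $k=l$. By Young's inequality, the first error term is at most $\hat\Sigma^2\gamma\,\mathcal Eg(\theta)+Cn^{-1/3}\Omega^2$. So $n$ times the conditional weighted loss is at most $\Sigma_w^2+\eta+Cn^{-1/3}\Omega^4$. The same bound holds in Step 2, and taking expectations proves (b).

For (c), we have $\theta=0$ under $\nu^0$. Stage 2 draws no samples with probability at most $Ce^{-cm}$, and $|\hat\mu-\mu|\le1$ always. Finally, $Q$ is Lipschitz in $\lambda$, and $|\hat\lambda-\lambda^0|\le C\zeta$. Summing (18) over $k,l$ and taking expectations proves (c). ■

## Appendix D. Construction of the Fields

### D.1 A Field with No First-Order Effect on the Proxies

**Lemma 8** *Under the assumptions of Theorem 3, there is a field $g^0$ with $\mathcal Dg^0=0$ and $\mathcal S\mathcal Mg^0(0)=-1$. For $K\ge3$ it can be chosen with compact support.*

**Proof** By scaling, it suffices to achieve $\mathcal S\mathcal Mg^0(0)\ne0$. Write $\lambda=\lambda^0$.

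For $K=2$, take $g^0=(1,-1)\cos(x_1+x_2)$. Then $\mathcal Dg^0=0$ and
$$\mathcal S\mathcal Mg^0(0)=-e^{-2}\big(\lambda_1^{1/2}+\lambda_2^{1/2}\big)\big(\lambda_1^{-1/2}-\lambda_2^{-1/2}\big)\ne0.$$

For $K\ge3$ and $\varphi\in C_c^\infty(\mathbb R^K)$, take
$$g^0=(\partial_2^2-\partial_3^2,\ \partial_3^2-\partial_1^2,\ \partial_1^2-\partial_2^2,\ 0,\dots,0)\,\varphi.$$
Both $\sum_kg_k^0$ and $\mathcal Dg^0$ vanish. Moreover, $\mathcal Mg^0=p(\partial)\varphi$ for the nonzero quartic polynomial
$$p(\xi)=\Big(\sum_l\sqrt{\lambda_l}\,\xi_l\Big)\Big(\frac{\xi_1(\xi_2^2-\xi_3^2)}{\sqrt{\lambda_1}}+\frac{\xi_2(\xi_3^2-\xi_1^2)}{\sqrt{\lambda_2}}+\frac{\xi_3(\xi_1^2-\xi_2^2)}{\sqrt{\lambda_3}}\Big).$$
Let $\mathfrak n$ be the density of $\sqrt2Z$. Then $\mathcal S\mathcal Mg^0(0)=\int\varphi\;p(\partial)\mathfrak n$. The function $p(\partial)\mathfrak n$ has a nonzero Fourier transform, so some $\varphi$ makes this integral nonzero. ■

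### D.2 A Fundamental Solution That Respects the Budget

**Lemma 9** *For $d\ge3$ there is a measurable $\Phi:\mathbb R^d\to\mathbb R^d$ such that $\sum_k\Phi_k=0$, $|\Phi(x)|\le C|x|^{2-d}$, and the distribution $\mathcal D\Phi$ is the Dirac mass at $0$.*

**Proof** *Step 1. The symbol.* Let $q(\xi)=(\xi_k^2-|\xi|^2/d)_{k\le d}$. Then $\sum_kq_k=0$ and $\sum_k\xi_k^2q_k=|q|^2$. The zeros of $q$ are the lines $\mathbb Re$, where $e=(1,\pm1,\dots,\pm1)$.

Choose a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$\chi(\xi)=\prod_e\chi_0\big(\operatorname{dist}(\xi,\mathbb Re)\big),\qquad\beta(\xi)=\chi(2\xi)-\chi(\xi),\qquad M=-\beta\,\frac q{|q|^2}.$$
The function $M$ is smooth, real and even. It is supported where the distance to the union of the lines lies in $[1/2,2]$.

*Step 2. One scale.* Outside a large ball, the support of $M$ consists of disjoint tubes around the lines. In one of them, write $\xi=se+\eta$ with $\eta\perp e$. There $\beta$ depends only on $\eta$, and
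$$q(\xi)=s\big(2(e_k\eta_k)_k+q(\eta)/s\big),\qquad|(e_k\eta_k)_k|=|\eta|\in[1/2,2].$$
So, for a large $s_0$ and all $|s|\ge s_0$, we have $M=s^{-1}A(1/s,\eta)$. Here $A$ is smooth, has compact support in $\eta$, and is the same function for both signs of $s$. Every derivative of $M$ has this form too.

Consequently, each $\partial^\alpha M$ is an integrable function plus finitely many terms of the form $a(\eta)s^{-1}\mathbb I\{|s|\ge s_0\}$ with $a\in C_c^\infty$. Such terms are in $L^2$. Their inverse Fourier transforms are bounded, because $\int_{s_0}^Ss^{-1}\sin(su)\,ds$ is bounded uniformly in $S$ and $u$.

Let $\Phi^0$ be the inverse Fourier transform of $M$. We have shown that $x^\alpha\Phi^0$ is bounded for every $\alpha$. In particular, $|\Phi^0|\le C\langle x\rangle^{-d}$. Also, $\Phi^0$ is real and its coordinates sum to zero.

*Step 3. All scales.* Set $\Phi(x)=\sum_{j\in\mathbb Z}2^{j(d-2)}\Phi^0(2^jx)$. Since $d\ge3$, the series of absolute values is at most $C|x|^{2-d}$. So the series converges in the sense of tempered distributions.

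Applying $\mathcal D$ to the partial sum over $|j|\le J$ gives a distribution with Fourier transform
$$\sum_{|j|\le J}\beta(2^{-j}\xi)=\chi(2^{J+1}\xi)-\chi(2^{-J}\xi).$$
This tends to $1$ boundedly and almost everywhere, which proves the lemma. ■

### D.3 Proof of Theorem 3

Write $\Sigma_w=\Sigma_w(\nu^0)$. The condition $C_0n^{-1/3}\le1/2$ makes $n$ large when $C_0$ is large. By (17) and Lemma 7(c),
$$n\bar R_n(\mathcal A_g,\nu^0)\ge-2\Sigma_w^2\,\mathcal S\mathcal Mg(0)-C(\|g\|_\infty^2+n^{-1/3}).\tag{19}$$
The constants $c,C$ below do not depend on the parameters $\kappa,a\in(0,1]$.

**Part (a).** Take $g=\kappa\sqrt\varepsilon\,g^0$, which is feasible for small $\kappa$. By (16), $\operatorname{tr}Q+\mathcal Eg\le1+C\kappa^2\varepsilon$. Lemma 7 then bounds both $nR_n$ and $n\widetilde R_n$ by $C(\kappa^2\varepsilon+n^{-1/3})$ on all of $\mathcal P$. By (19),
$$n\bar R_n(\mathcal A_g,\nu^0)\ge2\Sigma_w^2\kappa\sqrt\varepsilon-C(\kappa^2\varepsilon+n^{-1/3}).$$
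Choose $\kappa$ small and then $C_0$ large. This proves (a), and also (b) for $K=2$.

**Part (b), for $K\ge3$.**

*Step 1. A field that lowers the weighted loss.* Let $d=\min(K,5)$ and $r=\varepsilon^{-1/4}$. On $\mathbb R^d$, define
$$\omega(x)=\langle x\rangle^{4-2d}\langle x/r\rangle^{-2},\qquad\Lambda=\int\omega,\qquad b=\frac a\Lambda,\qquad f=b\Big(\langle x\rangle^{-d-1}+\frac\omega\Lambda\Big).$$
For $d=3,4,5$, the integral $\Lambda$ has order $r$, $\log r$ and $1$ respectively. Thus $\Lambda\asymp\psi_K(\varepsilon)^{-2}$ and $b\le Ca$. Moreover,
$$\int f\le Cb,\qquad f\le Cb\langle x\rangle^{-d},\qquad|D^jf|\le C_jf.$$
For $d=3$, the middle bound uses $\langle x\rangle\le r\langle x/r\rangle$.

Let $g^1=\Phi*f$. Split the convolution according to whether $|x-y|\ge\langle x\rangle/2$. On that region use the bound on $\int f$. On its complement $\langle y\rangle\ge\langle x\rangle/2$, so use the pointwise bound on $f$. This gives
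$$|D^jg^1(x)|\le Cb\langle x\rangle^{2-d}\qquad(0\le j\le3).\tag{20}$$
By Lemma 9, truncation of $f$ and dominated convergence, $\mathcal Dg^1=f$. If $K>5$, regard $f$ and $g^1$ as functions of the first five coordinates, and set $g_k^1=0$ for $k>5$.

*Step 2. The weighted regret.* We have $\langle x\rangle^{4-2d}\le2\omega+r^{4-2d}$. In all three dimensions, $b^2\omega\le af$ and $b^2r^{4-2d}\le Ca^2\varepsilon$. Combining these with (20) and the inequality $\langle x+y\rangle^{-1}\le\sqrt2\,\langle y\rangle/\langle x\rangle$, we get
$$\mathcal Eg^1\le Caf+Ca^2\varepsilon.$$
The compact support of $g^0$ gives $b\,\mathcal Eg^0\le Cf$. Since $\log f$ is Lipschitz, $\mathcal Sf\ge cf$.

Take $g=g^1+\kappa\sqrt b\,g^0$, which is feasible for small $a$. Then $\mathcal Dg=f$, and (16) gives
$$\operatorname{tr}Q+\mathcal Eg\le1-cf+C(a+\kappa^2)f+Ca^2\varepsilon.$$
Fix a small $\kappa$. For all sufficiently small $a$, the right side is at most $1+\varepsilon/2$. Lemma 7(b) then gives $\mathcal A_g\in\mathsf W_n(\varepsilon)$ for large $C_0$.

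*Step 3. The total regret.* By (20), $|\mathcal S\mathcal Mg^1(0)|\le Cb$ and $\|g\|_\infty^2\le Cb$. So (19) gives
$$n\bar R_n(\mathcal A_g,\nu^0)\ge2\Sigma_w^2\kappa\sqrt b-Cb-Cn^{-1/3}.$$
Fix $a$ so small that $Cb\le\Sigma_w^2\kappa\sqrt b$. Then $\sqrt b\asymp\psi_K(\varepsilon)$, while $n^{-1/3}\le\varepsilon/C_0\le\psi_K(\varepsilon)/C_0$. Taking $C_0$ large completes the proof. ■

### D.4 Proof of Proposition 4

Constants here are absolute unless they carry a subscript $K$.

*Step 1. An explicit field.* Let $v=(1+|x|^2/K)^{-1/2}$ and $z_k=vx_k$, so that $\sum_kz_k^2\le K$. Define
$$h_k(x)=v^2\Big(\frac1K\sum_j\cos z_j-\cos z_k\Big).$$
Then $h$ is a field and $|h_k|\le2v^2$.

First treat $v$ as a free variable. Then $\partial_{x_k}h_k=(1-1/K)v^3\sin z_k$, and
$$|\partial_vh_k|\le Cv(1+|z_k|),\qquad|\partial_v\partial_{x_k}h_k|\le Cv^2(1+|z_k|),\qquad|\partial_v^2h_k|\le C(1+z_k^2).$$
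Since $\partial_kv=-v^2z_k/K$ and $|\partial_k^2v|\le2v^3/K$, the chain rule gives
$$\partial_kh_k=v^3\Big(\sin z_k+O\Big(\frac{1+z_k^2}K\Big)\Big),\qquad\partial_k^2h_k=v^4\Big(\cos z_k+O\Big(\frac{1+z_k^2}K\Big)\Big).\tag{21}$$
Take $g(x)=(a/K)\,h(x+\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$ and $a\le1/16$. This field is feasible. Below, $h$, $v$ and $z$ are evaluated at $\theta+\mathbf 1+\sqrt2Z$.

*Step 2. The weighted regret.* In (15) we have $t_k=1+ah_k/(K\lambda_k)$, with $K\lambda_k\in[1/2,2]$. Integration by parts and (21) give
$$\operatorname{tr}Q=\mathbb E\sum_k\lambda_k\big(t_k^{-1}+\partial_k^2t_k^{-2}\big)\le1+\mathbb E\Big[v^4\Big(-\frac{2a}K\sum_k\cos z_k+\frac{Ca}K+Ca^2\Big)\Big].$$
We have $\sum_k\cos z_k\ge K-\sum_kz_k^2/2\ge K/2$. Hence $\operatorname{tr}Q\le1-(a/2)\,\mathbb Ev^4$ for small $a$ and large $K$. Also,
$$\mathcal Eg\le C_K\langle\theta+\mathbf 1\rangle^{-4}\le C_K\,\mathbb Ev^4.$$
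So Lemma 7(b) applies with $\eta=0$ and some $\gamma>0$ depending on $K$.

*Step 3. The total loss.* Let $\theta=0$ and $\lambda_k=1/K$. Since $t_k\ge3/4$, we have $t_k^{-1}\ge t_k^{-2}/2$. Equation (15), Jensen's inequality, symmetry and integration by parts give
$$\sum_{k,l}Q_{kl}\ge\mathbb E\Big(\sum_k\frac{Z_k}{\sqrt{2K}\,t_k}\Big)^2\ge K\big(\mathbb E\,\partial_1t_1^{-1}\big)^2=Ka^2\big(\mathbb E\,\partial_1h_1+O(a)\big)^2.$$
As $K\to\infty$, $v\to1/2$ in probability. By (21) and bounded convergence,
$$\mathbb E\,\partial_1h_1\to\tfrac18e^{-1/4}\sin\tfrac12>0.$$
Thus $\sum_{k,l}Q_{kl}\ge cK$ for a small absolute $a$ and all large $K$. Lemma 7(c) completes the proof. ■
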